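# Limits on the out-of-sample convergence rate of Bayesian supervised tensor modeling with multiway shrinkage priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiway shrinkage priors give nearly optimal in-sample predictive accuracy in tensor regression without any convexity condition on the design. This article shows how far that guarantee extends to new observations. The dimensions $p_1,\dots,p_D$ are fixed and large enough relative to the true rank bound $R_0$ and the fitted rank $R$. Risks are worst case over bounded predictors.

Suppose first that the true tensor has bounded norm, and that the exponent $\ell$ governing the divergence of its approximating CP components is positive. For Laplace or Gaussian margins with any integrable hyperprior on the component scales, an in-sample risk of at most $\delta\in[1/n,1]$ forces an out-of-sample risk of order at least $1/(n\delta^\ell)$. The best out-of-sample rate among these priors is exactly $n^{-1/(1+\ell)}$, which is $n^{-R/(R+1)}$ when $R_0=2\le R<D$.

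Suppose instead that the true margins are bounded, and take the multiway Dirichlet generalized double Pareto prior with tail index $a_\lambda>2$. Its out-of-sample risk tends to zero or to infinity according as $a_\lambda$ lies above or below $R_0(p_1+\cdots+p_D)$, apart from a window whose width does not depend on the $p_j$.

*Keywords:* Border rank, Lower bound, Multiway shrinkage prior, Out-of-sample prediction, Posterior convergence rate

## 1. Introduction

Brain images and connectivity maps are naturally stored as tensors, and a model relating them to a clinical score is usually meant to be applied to subjects outside the study. A common approach gives the tensor coefficient a CP/PARAFAC decomposition of low rank [14]. Bayesian versions place a prior on the margins of the decomposition. Examples are the Gaussian prior of Suzuki [11] and the multiway Dirichlet generalized double Pareto (M-DGDP) prior of Guhaniyogi et al. [6].

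Guhaniyogi [5] bounds the in-sample risk of the M-DGDP posterior by $1/n$ up to a logarithmic factor, for fixed dimensions and arbitrary bounded predictors. That result assumes that the margins of the true coefficient are bounded and that the tail index of the prior satisfies $a_\lambda>R(p_1+\cdots+p_D)$. It concerns only the observed predictors, and the effect of growing margins is left open.

Bounding the margins is more restrictive than bounding the tensor. A bounded tensor of low rank may be a sum of very large components that nearly cancel [3]. Hackbusch [8] studied how fast such components must diverge, and Zhou et al. [15] examined the consequences for frequentist tensor regression.

The main result of this article is a sharp trade-off between the two kinds of prediction when only the tensor is bounded. It covers the M-DGDP and Gaussian priors, and every variant obtained by changing the hyperprior on the component scales to another integrable one. Assume that the dimensions are fixed and sufficiently large and that the divergence exponent $\ell$ of Section 2.4 is positive. A worst-case in-sample risk of at most $\delta$ then forces a worst-case out-of-sample risk of order at least $1/(n\delta^\ell)$. The best out-of-sample rate in this family of priors is $n^{-1/(1+\ell)}$, although other estimators attain $1/n$. The condition $\ell>0$ holds whenever $2\le R_0\le R\le(D-1)(R_0-1)$. When $D\ge3$ and $R=R_0\ge4$, the M-DGDP posterior is nearly optimal in sample while its worst-case out-of-sample risk diverges.

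The second result keeps the bounded margins of [5]. For $a_\lambda>2$ and sufficiently large fixed dimensions, the M-DGDP posterior still loses a power of $n$ out of sample. Uniform consistency sets in near $a_\lambda=R_0(p_1+\cdots+p_D)$. A tail condition of the form used in [5] is therefore necessary for predicting new observations, although it is not needed for an in-sample rate of $\ln(n)/n$.

The closest earlier work is Suzuki [11], whose out-of-sample bounds assume bounded margins and apply to the posterior after it has been conditioned on a bounded set. To the best of our knowledge, sharp worst-case out-of-sample rates for the unmodified posterior were not known. Truncating least squares estimates is classical [7], and rarely sampled predictors are a standard device in lower bounds (see, e.g., [9]). The proofs combine this device with the tendency of a posterior to favor singular parts of a model, which is familiar from Watanabe [13].

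## 2. Problem setting

### 2.1. Notations and definitions

Tensors lie in $\mathbb R^{p_1\times\cdots\times p_D}$, with $D\ge2$ and $N=p_1\cdots p_D$. The entrywise inner product is $\langle\cdot,\cdot\rangle$, with norm $\|\cdot\|_2$. A *component* is an outer product $\beta_1\circ\cdots\circ\beta_D$, possibly zero. The rank of a tensor is the least number of components summing to it. Throughout, $1\le R_0\le R$ and $p_j\ge R_0$. The *core* is the set of cells $\{1,\dots,R_0\}^D$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $D$, the $p_j$, $R_0$, $R$, the quantities $M$ and $\nu$ below, and the hyperparameters of a named prior. We write $a\asymp b$ if $cb\le a\le Cb$. All results are for $n$ exceeding such a constant.

### 2.2. Tensor regression

The data follow

$$y_i=\langle X_i,B^0\rangle+z_i,\qquad i\in\{1,\dots,n\},$$

where $\|X_i\|_2\le1$ and the $z_i$ are independent $\mathcal N(0,1)$ variables, independent of the predictors. Two classes of true coefficients are considered. The first is

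$$\Theta=\{B:\operatorname{rank}(B)\le R_0,\ \|B\|_2\le1\}.$$

The second is the class $\Theta_M$ of [5]. It consists of the tensors $\sum_{r=1}^{R_0}\beta_1^{(r)}\circ\cdots\circ\beta_D^{(r)}$ with $\sum_r(\beta^{(r)}_{ji})^2<M^2$ for all $j$ and $i$.

**Example 1 (Cancellation).** Let $D=3$ and $R_0=2$. For $0<x\le1$, the tensor $\{(e_1+xe_2)^{\circ3}-e_1^{\circ3}\}/(3x)$ belongs to $\Theta$. As $x\to0$ it converges to a tensor of rank three [3]. Hence $\Theta$ is contained in no $\Theta_M$.

### 2.3. Prior and posterior distributions of $B$

Fix $\nu>0$. A *multiway prior* is the law $\pi$ of

$$B=\sum_{r=1}^R\sigma_r\,\xi_1^{(r)}\circ\cdots\circ\xi_D^{(r)}.\tag{1}$$

The entries $\xi^{(r)}_{ji}$ are independent with density $f(x)\propto\exp(-|x|^\nu)$. The scales $\sigma=(\sigma_1,\dots,\sigma_R)\in[0,\infty)^R$ are independent of the entries. Their joint law, the *hyperprior*, is any distribution with finite mean. It may depend on $n$ and on $X_{1:n}$.

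The prior of [11] with maximal rank $R$ has this form with $\nu=2$. Once its local variances are integrated out, the M-DGDP prior has this form with $\nu=1$ and

$$\sigma_r=(\phi_r\tau)^{D/2}\Big/\prod_{j=1}^D\lambda_{jr}.\tag{2}$$

Here $\tau\sim\mathcal{GA}(a_\tau,b_\tau)$, $(\phi_1,\dots,\phi_R)\sim\mathcal{DIR}(\alpha,\dots,\alpha)$ and $\lambda_{jr}\sim\mathcal{GA}(a_\lambda,b_\lambda)$ are independent. These hyperparameters are fixed, and $a_\lambda>1$ so that the mean is finite.

The posterior is denoted by $\Pi$ and its mean by $\hat B$.

### 2.4. Convergence rate analysis

Let $\|A\|_n^2=n^{-1}\sum_i\langle X_i,A\rangle^2$ and $\|A\|_P^2=\int\langle X,A\rangle^2dP(X)$. For a class $\mathcal C$, the in-sample and out-of-sample risks are

$$\mathcal I_n(\mathcal C)=\sup_{X_{1:n},\,B^0\in\mathcal C}\mathrm E\int\|B-B^0\|_n^2\,d\Pi,\qquad
\mathcal O_n(\mathcal C)=\sup_{P,\,B^0\in\mathcal C}\mathrm E\int\|B-B^0\|_P^2\,d\Pi.$$

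In the first, the predictors are fixed, as in [5]. In the second, they are a random sample from a distribution $P$ on the unit ball. Write $\hat{\mathcal I}_n$ and $\hat{\mathcal O}_n$ for the corresponding risks of $\hat B$. By Jensen's inequality, $\hat{\mathcal I}_n\le\mathcal I_n$ and $\hat{\mathcal O}_n\le\mathcal O_n$. Lower bounds are proved for the mean and upper bounds for the posterior, so each holds for both.

The rates over $\Theta$ depend on the size of the components needed to reach accuracy $\eta>0$, namely

$$\omega(\eta)=\sup_{T\in\Theta}\ \inf\Big\{\max_r\|A_r\|_2:\ A_1,\dots,A_R\text{ components},\ \Big\|T-\sum_{r=1}^RA_r\Big\|_2\le\eta\Big\}.$$

**Lemma 1.** *There is a rational $\ell=\ell(D,R_0,R)\ge0$ such that $\omega(\eta)\asymp\eta^{-\ell}$ as $\eta\to0$. For $D\ge3$ and $R_0\ge2$, the following hold.*

*(a) If $R\le(D-1)(R_0-1)$, then $\ell\ge1/R$.*

*(b) If $R_0=2$, then $\ell=1/R$ for $R<D$ and $\ell=0$ for $R\ge D$.*

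*(c) If $R=R_0$, then $\ell\ge(R-1)/2$.*

The bound $\ell\ge1/2$ for $R=R_0=2$ is due to Hackbusch [8]. Part (a) is a quantitative version of a rank bound of Gharahi and Lysikov [4], and is proved by the substitution method (see [1]).

### 2.5. Analysis of the out-of-sample predictive accuracy

The first theorem treats bounded tensors. All proofs are in the Appendix.

**Theorem 2.** *(a) Assume that $\ell>0$, that $p_j\ge R_0+2$ for all $j$, and that $p_1\ge R_0(R+1)+5$. Then, for every multiway prior and every $\delta\in[1/n,1]$,*

$$\hat{\mathcal I}_n(\Theta)\le\delta\quad\Longrightarrow\quad\hat{\mathcal O}_n(\Theta)\ge\frac{c}{n\delta^{\ell}}.\tag{3}$$

*Moreover, every multiway prior satisfies*

$$\hat{\mathcal O}_n(\Theta)\ge c\,n^{-1/(1+\ell)}.\tag{4}$$

*The constants do not depend on the hyperprior.*

*(b) For any $\ell\ge0$ and $\delta\in[\ln(n)/n,1]$, the multiway prior with deterministic scales $\sigma_r=\delta^{-\ell/2}(n\delta)^{-D/\nu}$ satisfies*

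$$\mathcal I_n(\Theta)\le C\delta,\qquad\mathcal O_n(\Theta)\le C\Big(\delta+\frac1{n\delta^\ell}\Big).$$

Thus (3) is sharp throughout the range $\ln(n)/n\le\delta\le n^{-1/(1+\ell)}$.

**Corollary 3.** *Under the assumptions of Theorem 2(a), the following hold.*

*(a) The infimum of $\hat{\mathcal O}_n(\Theta)$, or of $\mathcal O_n(\Theta)$, over all hyperpriors is of exact order $n^{-1/(1+\ell)}$. For $R_0=2\le R<D$, this is $n^{-R/(R+1)}$.*

*(b) If all entries of the margins are independent centered Gaussians with a common fixed variance, then*

$$\hat{\mathcal O}_n(\Theta)\asymp\mathcal O_n(\Theta)\asymp n^{-1+D\ell/(D+\ell)}.$$

*(c) The M-DGDP prior satisfies*

$$\mathcal I_n(\Theta)\le C\ln(n)/n,\qquad\hat{\mathcal O}_n(\Theta)\ge c\,n^{\ell-1}/\ln(n)^\ell.$$

*(d) The M-DGDP prior multiplied by $\exp(-\|B\|_2^2/2)$ and renormalized satisfies $\mathcal O_n(\Theta)\le C\ln(n)/n$. Least squares over the closure of $\Theta$ has worst-case out-of-sample risk at most $C/n$.*

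For $D\ge3$ and $R=R_0\ge4$, Lemma 1 gives $\ell\ge3/2$. Neither the prior in (b) nor the one in (c) is then uniformly consistent out of sample. For $R_0=2$, each additional fitted component improves the best rate until $R=D$, where Theorem 2(b) gives $\ln(n)/n$.

By (d), the loss is caused by the form (1) of the prior. The extra factor in (d) is the likelihood of one fictitious zero response for each cell, so it preserves the conditional conjugacy used by the Gibbs sampler of [6].

The next theorem treats bounded margins.

**Theorem 4.** *Consider the M-DGDP prior with $a_\lambda>2$, and assume that $p_j>R_0$ for all $j$. Put $d=R_0(p_1+\cdots+p_D)$ and*

$$\gamma_-=\frac{d-R_0(DR_0+2R)-1}{a_\lambda+2R_0},\qquad\gamma_+=\frac{d+2\alpha(R-R_0)/D}{a_\lambda}.$$

*Then $\mathcal I_n(\Theta_M)\le C\ln(n)/n$, and $\mathcal O_n(\Theta_M)\le C_\gamma n^{-1+\gamma}$ for every $\gamma>\gamma_+$. If $\gamma_->0$, then*

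$$\hat{\mathcal O}_n(\Theta_M)\ge c\,n^{-1+\gamma_-}.$$

*In particular, the out-of-sample risk tends to zero if $a_\lambda>d+2\alpha(R-R_0)/D$, and to infinity if $a_\lambda<d-R_0(DR_0+2R+2)-1$.*

For example, take $96\times96\times96$ images with $R_0=3$, $R=4$ and $\alpha=1/4$. The risk diverges for $2<a_\lambda<806$, which includes the default $a_\lambda=3$ of [6]. It tends to zero for $a_\lambda\ge865$. The smallest integer allowed in [5] is $a_\lambda=1153$, where the rate lies between $n^{-0.30}$ and $n^{-0.25}$.

Both lower bounds use a design under which the data have two explanations. One is the truth. The other nearly vanishes on the cells carrying the signal, and compensates with large values on cells that the sample barely measures. The prior gives the second explanation more mass, and a new predictor exposes the error with probability $1/n$. In Theorem 2, any scales large enough to fit the truth by cancellation also support the second explanation. This is why no hyperprior avoids the loss.

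## 3. Discussion

In the settings of Theorems 2(a) and 4, a nearly optimal in-sample rate does not carry over to new observations. The results are worst case and asymptotic. The least favorable predictor distribution changes with $n$, and in Theorem 2 so does the true tensor. The constants depend on the dimensions and have not been optimized. No lower bound is claimed for well-conditioned predictors.

Several questions remain. The gap between $\gamma_-$ and $\gamma_+$ is not closed, and the dimension conditions of Theorem 2 may not be needed in full. It would also be useful to treat growing dimensions, Tucker decompositions, and heavy-tailed local scales such as the horseshoe, which (1) does not include.

## Appendix

Throughout the Appendix, $\epsilon=n^{-1/2}$.

**Proof of Lemma 1.** After an orthogonal change of basis in each mode, any $T\in\Theta$ is supported on the core. Restricting to the core maps components to components and does not increase norms. Hence $\omega$ does not depend on the $p_j$.

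Since $\Theta$ is totally bounded and $R\ge R_0$, the function $\omega$ is finite. It is nonincreasing and at least $(1-\eta)/R$. It is also semialgebraic, by the Tarski–Seidenberg theorem. A positive semialgebraic function is asymptotic at $0^+$ to a multiple of a rational power [2, Section 3.3]. This gives $\ell$.

For (a) and (c), put $q=R_0-1$ and index the core by $\{0,\dots,q\}^D$. Let $H$ equal $1$ on cells with index sum $q$, and $0$ elsewhere. This is the coefficient of $x^q$ in $(\sum_{i=0}^qx^ie_i)^{\circ D}$, so it is a limit of divided differences with $R_0$ nodes. Thus $H/\|H\|_2$ lies in the closure of $\Theta$. For small $\eta$ there are therefore components on the core with

$$\Big\|H-\sum_{r=1}^RA_r\Big\|_2\le C\eta,\qquad\max_r\|A_r\|_2\le C\eta^{-\ell}.\tag{5}$$

(a) Consider boxes $\prod_j\{0,\dots,m_j\}$ with $m_j\le q$ and $m_D=q$. Call a tensor on such a box *admissible* if it equals $1$ where the index sum is $q$ and $0$ where the sum exceeds $q$.

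Suppose that an admissible tensor is within $e\le1/2$, in maximum norm, of a sum of at most $R$ components of maximum norm at most $x$. Suppose also that $m=m_j\ge1$ for some $j<D$. Write component $r$ as the product of a mode-$j$ vector $a^{(r)}$ and a tensor of maximum norm one in the other modes. The slice $i_j=m$ of the admissible tensor contains a $1$. Hence an index $r$ maximizing $|a_m^{(r)}|$ has $|a_m^{(r)}|\ge1/(2R)$.

For each $i<m$, subtract $a_i^{(r)}/a_m^{(r)}$ times slice $m$ from slice $i$, and then delete slice $m$. This linear map preserves admissibility and annihilates component $r$. It sends the other components to components of maximum norm at most $2x$. The error becomes at most $(1+2Rx)e$.

Starting from $H$, there is room for $(D-1)q\ge R$ such steps. If the initial error satisfied $e(1+2^RRx)^R\le1/2$, we would reach an admissible tensor within $1/2$ of zero. This is impossible, since its entry at $(0,\dots,0,q)$ is $1$. By (5), $\eta\ge c\eta^{R\ell}$ for all small $\eta$, so $\ell\ge1/R$.

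(c) Let $S_0,S_1$ be the $R\times R$ slices of $H$ with $i_3=0,1$ and all later indices zero. Then $S_0$ is invertible, and $J=S_1S_0^{-1}$ is a nilpotent Jordan block. In particular, $\operatorname{tr}J^2=0$ and $J^q\ne0$.

The corresponding slices of $\sum_r A_r$ in (5) are $\tilde S_0=U\operatorname{diag}(c_r)V^\top$ and $\tilde S_1=U\operatorname{diag}(c_r')V^\top$. Here $U,V$ are square with unit columns and $|c_r|\le C\eta^{-\ell}$. For small $\eta$ the matrix $\tilde S_0$ is invertible, and

$$\tilde J=\tilde S_1\tilde S_0^{-1}=U\operatorname{diag}(x_r)U^{-1}=J+O(\eta),$$

with real $x_r=c_r'/c_r$. Hence $\sum_r x_r^2=\operatorname{tr}\tilde J^2=O(\eta)$. The matrix $\tilde J^q\tilde S_0=U\operatorname{diag}(x_r^qc_r)V^\top$ is then $O(\eta^{q/2-\ell})$. It converges to $J^qS_0\ne0$, so $\ell\ge q/2$.

(b) By (a), only upper bounds are needed. Write $T\in\Theta$ as $T=A-bW_0$, where $A$ is a component, $b\ge0$, and $W_0=u_1\circ\cdots\circ u_D$ with unit vectors $u_j$. Let $L$ be a large constant and $t\ge L$. If $b\le Lt$, both components have norm $O(t)$.

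Otherwise put $m=\langle T,W_0\rangle\in[-1,1]$ and $x_0=1/(b+m)$, so that $0<tx_0\le2/L$. Since $\langle A,W_0\rangle=1/x_0$, there are $v_j\perp u_j$ such that $A=\Psi(x_0)/x_0$, where

$$\Psi(x)=(u_1+xv_1)\circ\cdots\circ(u_D+xv_D)=\sum_{k=0}^Dx^kW_k.$$

Thus $T=mW_0+\sum_{k\ge1}x_0^{k-1}W_k$. The $W_k$ are orthogonal, so $\sum_j\|v_j\|_2^2=\|W_1\|_2^2\le1$, and every $W_k$ is bounded. Define a linear functional on polynomials in $y$ by $\mu(1)=m/t$ and $\mu(y^k)=(tx_0)^{k-1}$ for $k\ge1$. Then $T=t\mu\{\Psi(y/t)\}$.

Fix a monic polynomial $g_0$ of degree $R$ with simple real roots and $g_0'(0)=0$. Then $\mu(g_0)=O(1/L)$. For large $L$, the polynomial $g=g_0-\mu(g_0)y$ has bounded, uniformly separated real roots $y_1,\dots,y_R$, and $\mu(g)=0$.

Let $w_r$ be the value of $\mu$ on the Lagrange basis polynomial for $y_r$. The $w_r$ are bounded, and $\mu(y^k)=\sum_rw_ry_r^k$ for all $k\le R$. Hence $\sum_rtw_r\Psi(y_r/t)$ has components of norm $O(t)$ and lies within $O(t^{-R})$ of $T$. It equals $T$ if $R\ge D$. This proves $\ell\le1/R$, and taking $t=L$ proves $\ell=0$ when $R\ge D$. □

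The theorems rest on three further lemmas. The first two use standard arguments.

**Lemma 5.** *Fix the design, $B^0$, and any prior $\pi$ with finite mean. Let $\eta>0$ be such that $\mathcal E=-\ln\pi(\|B-B^0\|_n\le\eta)$ is finite. Let $\chi$ be the length of the projection of $(z_1,\dots,z_n)$ onto the column space of the design. Put*

$$u=n^{1/2}\|B-B^0\|_n,\qquad\Gamma=\mathcal E+(\chi+n^{1/2}\eta)^2/2.$$

*Then*

$$d\Pi/d\pi\le\exp\{\Gamma-(u-\chi)^2/2\},\tag{6}$$

$$\mathrm E\int u^2d\Pi\le6N+4\mathcal E+4n\eta^2,\tag{7}$$

$$\mathrm E\int u^2d\Pi\le2n\,\mathrm E\|\hat B-B^0\|_n^2+N.\tag{8}$$

**Proof.** The variable $\chi^2$ is chi-squared with at most $N$ degrees of freedom. The log likelihood ratio of $B$ to $B^0$ lies between $-\chi u-u^2/2$ and $\chi u-u^2/2$. Restricting the normalizing integral to $u\le n^{1/2}\eta$ gives (6). Jensen's inequality then gives $\int(u-\chi)^2d\Pi\le2\Gamma$. Hence $\int u^2d\Pi\le2\chi^2+4\Gamma$, and (7) follows.

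Let $\mu(B)=(\langle X_i,B\rangle)_{i\le n}$ and $v=n\mathrm E\|\hat B-B^0\|_n^2$. The Jacobian of $y\mapsto\mu(\hat B)$ is the posterior covariance matrix of $\mu(B)$. Gaussian integration by parts [10], justified by (7), shows that its expected trace is

$$\mathrm E\langle z,\mu(\hat B)-\mu(B^0)\rangle\le(Nv)^{1/2}.$$

Thus $\mathrm E\int u^2d\Pi\le v+(Nv)^{1/2}$, which implies (8). □

**Lemma 6.** *For every $P$ there is a variable $\Upsilon=\Upsilon(X_{1:n})\ge0$ with $\mathrm E\Upsilon\le16\ln(eN)$ such that, for all $A$,*

$$\|A\|_P^2\le2\|A\|_n^2+\Upsilon\|A\|_2^2/n.$$

*Consequently,*

$$\mathcal O_n(\mathcal C)\le2\mathcal I_n(\mathcal C)+\frac Cn\sup_{X_{1:n},\,B^0\in\mathcal C}\mathrm E\int\|B-B^0\|_2^2\,d\Pi.\tag{9}$$

**Proof.** Let $\Upsilon\le n$ be the least value for which the inequality holds. Regard the $X_i$ as vectors with second moment matrix $\Sigma$. For $0<x\le n$ and $\lambda=x/n$, the matrices

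$$(\Sigma+\lambda I)^{-1/2}(X_iX_i^\top+\lambda I)(\Sigma+\lambda I)^{-1/2}$$

are independent and positive semidefinite, with mean $I$ and norm at most $b=2/\lambda$. By the matrix Chernoff inequality [12], their sum has an eigenvalue below $n/2$ with probability at most $Ne^{-n/(8b)}=Ne^{-x/16}$. Outside that event, $\Upsilon\le x$. Integrating over $x$ bounds $\mathrm E\Upsilon$, and conditioning on the design gives (9). □

We now describe the design used for the lower bounds. Take a set $\mathcal V$ of $m$ cells, a tensor $T$ supported on $\mathcal V$ with $\|T\|_2\le1$, and a unit tensor $G$ vanishing on $\mathcal V$. Let $t\ge1$ and $\eta>0$, and write $U_v$ for the indicator tensor of cell $v$.

Set $B^0=T$. Let $P$ give mass $1/n$ to $G$ and mass $(1-1/n)/m$ to each of

$$X^{(v)}=(U_v+t^{-1}T_vG)/2,\qquad v\in\mathcal V.$$

Write $Z$ for the restriction of $B$ to $\mathcal V$, and define

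$$Y=\langle G,B\rangle,\qquad s=1-Y/t,\qquad\Delta=\|Z-sT\|_2,\qquad\mathcal B=\{s>1/2,\ \Delta\le\eta s\},$$

$$\Lambda_1=\int_{\mathcal B}s\,e^{-n\Delta^2/(32m)}\,d\pi,\qquad\Lambda_0=\pi(\Delta\le\epsilon).$$

**Lemma 7.** *There are positive $c_0,c_1,C_0$, depending only on $N$, with the following property. Suppose that $T\in\mathcal C$, that $n\eta^2\ge C_0$, and that $\Lambda_1\le c_0\Lambda_0$ (for every design, if $\pi$ depends on the design). Then*

$$\hat{\mathcal O}_n(\mathcal C)\ge c\min(\eta^2,t^2/n).$$

*If also $\hat{\mathcal I}_n(\mathcal C)\le c_1\eta^2$, then $\|\hat B-T\|_P^2\ge t^2/(16n)$ with probability at least $1/8$.*

**Proof.** Since $\langle X^{(v)},B-T\rangle=(Z-sT)_v/2$, we have

$$\|B-T\|_P^2\ge\Delta^2/(8m)+Y^2/n.\tag{10}$$

Let $\Omega$ be the event that $G$ is not sampled and each $X^{(v)}$ is sampled at least $n/(2m)$ times. Its probability tends to $1/e$, so it exceeds $1/4$ for large $n$. Condition on a design in $\Omega$. Then

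$$\Delta^2/(8m)\le\|B-T\|_n^2\le\Delta^2.\tag{11}$$

If $\mathrm E\|\hat B-T\|_n^2>c_1\eta^2$, then (10) and (11) give $\mathrm E\|\hat B-T\|_P^2\ge c\eta^2$.

Suppose instead that $\mathrm E\|\hat B-T\|_n^2\le c_1\eta^2$. By (8) and (11), for suitable $c_1$ and $C_0$,

$$\mathrm E\int\Delta^2d\Pi\le8m(2c_1\eta^2+N/n)\le\eta^2/256.$$

Hence $\int\Delta\,d\Pi\le\eta/8$ with probability at least $3/4$.

Next apply (6) with radius $\epsilon$, together with (11) and $(u-\chi)^2\ge u^2/2-\chi^2$. This gives

$$\int_{\mathcal B}s\,d\Pi\le c_0\exp\{(\chi+1)^2/2+\chi^2/2\}.$$

(If $\Lambda_0=0$, then $\pi(\mathcal B)=0$ and the bound is trivial.) With probability at least $3/4$ we have $\chi^2\le4N$, and the right side is then at most $1/8$ for small $c_0$.

For every $B$, we have $s\le1/2+\Delta/\eta+s\mathbf 1_{\mathcal B}$. Therefore $\int s\,d\Pi\le3/4$ with probability at least $1/2$. Since $s$ is affine in $B$, this says that $\langle G,\hat B\rangle\ge t/4$, and (10) gives $\|\hat B-T\|_P^2\ge t^2/(16n)$. Averaging over designs in $\Omega$ proves both claims. □

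**Proof of Theorem 2(a).** Let $\eta$ be small and put $w=\omega(\eta)/2\asymp\eta^{-\ell}$. There is $T\in\Theta$ such that

$$\text{every sum of $R$ components within $\eta$ of $T$ has a component of norm at least $w$.}\tag{12}$$

Scaling $T$ up to unit norm and rotating each mode preserve (12). We may therefore take $T$ to be a unit tensor on the core. Set $t=\theta w$, with a constant $\theta\in(0,1]$ chosen below. Since $\ell>0$, we have $t\ge1$ whenever $\eta$ is at most some constant $\eta_0$.

Put $k=RR_0$, $h=k+3$, and

$$\mathcal V=\{1,\dots,R_0+h\}\times\{1,\dots,R_0\}^{D-1},\qquad G=2^{-1/2}\{U_{(p_1,\dots,p_D)}+U_{(p_1-1,\dots,p_D-1)}\}.$$

By the conditions on the $p_j$, the variables $Y$ and $Z$ involve disjoint sets of entries $\xi_{ji}^{(r)}$.

We show that $\Lambda_1\le(C/n)\Lambda_0$ conditionally on every value of $\sigma$. The same inequality then holds under every hyperprior. Let $\bar\sigma=\max_r\sigma_r$. If $\bar\sigma=0$, then $B=0\notin\mathcal B$ and there is nothing to prove. Assume that $\bar\sigma>0$. The constants in steps a)–d) do not depend on $\sigma$ or $\theta$.

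*a) The density of $Y$.* This density $g$ satisfies

$$c\bar\sigma^{-1}\exp\{-C(|y|/\bar\sigma)^{\nu/D}\}\le g(y)\le C\bar\sigma^{-1}.\tag{13}$$

To see this, write $Y=2^{-1/2}\sum_r\sigma_r(\zeta_r+\zeta_r')$, where the $\zeta$'s are independent products of $D$ entries. Their common density is $\varphi(x)=\mathrm E\{|V|^{-1}f(x/V)\}$, where $V$ is a product of $D-1$ entries. Minkowski's inequality gives $\|\varphi\|_{L^2}\le\|f\|_{L^2}\mathrm E|V|^{-1/2}<\infty$. Hence $\varphi*\varphi$ is bounded, which proves the upper bound.

For the lower bound, restrict each factor of $V$ to $[b,2b]$, where $b=(1+|x|)^{1/D}$. This shows that $\varphi(x)\ge c\exp(-C|x|^{\nu/D})$. The variable $2^{1/2}Y/\bar\sigma$ is the sum of one $\zeta$ and an independent term that lies in $[-C,C]$ with probability at least $1/2$. The lower bound follows.

*b) A scaling inequality.* Let $\bar\xi_j^{(r)}$ consist of the first $R_0$ entries of $\xi_j^{(r)}$. Define

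$$\rho=\max_r\sigma_r\prod_{j\ge2}\|\bar\xi_j^{(r)}\|_2,\qquad\Xi=\max_r\|\bar\xi_1^{(r)}\|_2,\qquad S=\rho\,\Xi/w,\qquad F=\Pr(\rho\le w).$$

The variables $\rho$ and $Y$, and the collection of mode-1 entries with index at most $R_0+h$, are mutually independent. Moreover, $\rho$ is homogeneous of degree one in the $k$ entries of $\bar\xi_2^{(1)},\dots,\bar\xi_2^{(R)}$. Since $f(x)$ decreases in $|x|$, a change of variables gives

$$\Pr(\rho\le xy)\le x^k\Pr(\rho\le y),\qquad x\ge1,\ y>0.\tag{14}$$

*c) Bounding $\Lambda_0$.* Suppose that $\rho\le\epsilon$, that $|Y-t|\le\epsilon t/2$, and that $|\xi_{1i}^{(r)}|$ is below a small constant for all $r$ and $i\le R_0+h$. Then $\|Z\|_2\le\epsilon/2$ and $|s|\le\epsilon/2$, so $\Delta\le\epsilon$. By (13) and (14),

$$\Lambda_0\ge c\,(\epsilon/w)^kF\,\epsilon\,(t/\bar\sigma)\exp\{-C_1(t/\bar\sigma)^{\nu/D}\}.\tag{15}$$

*d) Bounding $\Lambda_1$.* On $\mathcal B$, the restriction of $B/s$ to the core lies within $\eta$ of $T$. Its components have norm at most $\rho\Xi/s$. By (12), $1/2<s\le S$, and hence $|Y|=t|1-s|\le tS$.

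Let $Z_i$ be the mode-1 slices of $Z$ for $R_0<i\le R_0+h$. Since $T$ vanishes on these slices, $\Delta^2\ge\sum_i\|Z_i\|_2^2$. Given all the $\bar\xi_j^{(r)}$, the slices are independent. Each has the form $\sum_r\xi_{1i}^{(r)}A_r$ with fixed $A_r$ and $\max_r\|A_r\|_2=\rho$. Integrating over the coefficient of the largest $A_r$ gives the conditional bound

$$\mathrm E\,e^{-n\|Z_i\|_2^2/(32m)}\le C\epsilon/\rho=C\epsilon\,\Xi/(wS).$$

By (13), the conditional probability that $|Y|\le tS$ is at most $CSt/\bar\sigma$. Therefore

$$\Lambda_1\le C(\epsilon/w)^h(t/\bar\sigma)\,Q,\qquad Q=\mathrm E\big[\Xi^hS^{-k-1}\mathbf 1\{S>1/2\}\big].\tag{16}$$

We claim that

$$Q\le CF\exp\{-c_2(w/\bar\sigma)^{\nu/D}\}.\tag{17}$$

If $\bar\sigma\ge w$, the exponential factor is bounded below. By (14), $\Pr(S\le x\mid\Xi)\le x^k(1+\Xi^{-k})F$ for $x\ge1$. Summing over the ranges $2^{i-1}<S\le2^i$, $i\ge0$, gives $Q\le CF\,\mathrm E(\Xi^h+\Xi^{h-k})\le CF$.

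If $\bar\sigma<w$, then $F\ge c$. The event $S>1/2$ requires some entry to exceed $c(w/\bar\sigma)^{1/D}$ in absolute value. This has probability at most $C\exp\{-c(w/\bar\sigma)^{\nu/D}\}$, and the Cauchy–Schwarz inequality gives (17).

*e) Conclusion.* Choose $\theta$ so that $C_1\theta^{\nu/D}\le c_2$. Then (15)–(17) yield

$$\Lambda_1\le C\epsilon^2w^{-3}\Lambda_0\le(C/n)\Lambda_0.$$

Lemma 7 thus applies whenever $C_0/n\le\eta^2\le\eta_0^2$, with $t\asymp\eta^{-\ell}$. Taking $\eta^2=n^{-1/(1+\ell)}$ proves (4).

For (3), take $\eta^2=\max(C_0,1/c_1)\,\delta$. If $\eta\le\eta_0$, the second claim of Lemma 7 gives (3). Otherwise $\delta$ is bounded below, and (3) follows from (4). □

**Proof of Theorem 2(b).** Put $\eta=\delta^{1/2}$, $t=\eta^{-\ell}$ and $\kappa=n\delta\ge\ln n$. By Lemma 1, every $B^0\in\Theta$ lies within $\eta$ of a tensor $t\sum_ra_1^{(r)}\circ\cdots\circ a_D^{(r)}$ with $\|a_j^{(r)}\|_2\le C$. Under the prior, $B$ has the same form with $a_j^{(r)}$ replaced by $\kappa^{-1/\nu}\xi_j^{(r)}$.

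If all corresponding entries differ by at most $\eta/t$, then $\|B-B^0\|_n\le\|B-B^0\|_2\le C\eta$. The rescaled entries have density at least $ce^{-C\kappa}$ on bounded sets, and $\ln(t/\eta)\le C\ln n$. Hence $\mathcal E\le C\kappa$ at radius $C\eta$. By (7), $\mathcal I_n(\Theta)\le C\delta$. We also have $\Gamma\le C(\kappa+\chi^2)$.

Let $W=\sum_{r,j,i}|\xi_{ji}^{(r)}|^\nu$. The prior mean of $e^{W/2}$ is finite, so (6) gives $\Pi(W>x)\le Ce^{\Gamma-x/2}$. Since $\|B\|_2\le Ct(W/\kappa)^{D/\nu}$, it follows that

$$\mathrm E\int\|B\|_2^2\,d\Pi\le Ct^2\kappa^{-2D/\nu}\,\mathrm E(1+\Gamma)^{2D/\nu}\le Ct^2.$$

The bound on $\mathcal O_n(\Theta)$ now follows from (9). □

**Proof of Corollary 3.** For (a), use (4), Theorem 2(b) with $\delta=n^{-1/(1+\ell)}$, and Lemma 1(b).

The prior in (b) is that of Theorem 2(b) with $\nu=2$ and a suitable $\delta\asymp n^{-D/(D+\ell)}$. For this value, $1/(n\delta^\ell)\asymp(n\delta)^D/n\ge\delta$. The upper bound therefore matches (3).

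For (c), the scales (2) satisfy

$$\Pr(t_r\le\sigma_r\le2t_r\text{ for all }r)\ge c\prod_rt_r^{-a_\lambda},\qquad t_1,\dots,t_R\ge1/2.\tag{18}$$

Indeed, restrict $\tau$, the $\phi_r$, and the $\lambda_{jr}$ with $j\ge2$ to compact subsets of $(0,\infty)$ having positive probability. The condition on $\sigma_r$ becomes $\lambda_{1r}\in[b_r/(2t_r),b_r/t_r]$ with $b_r\asymp1$. This has probability of order $t_r^{-a_\lambda}$.

Take every $t_r$ equal to $t=n^{\ell/2}$. Given such scales, approximate $B^0$ as in the preceding proof, matching the entries to within $\epsilon/t$. This gives

$$\pi(\|B-B^0\|_2\le C\epsilon)\ge n^{-C},\qquad B^0\in\Theta.\tag{19}$$

Now (7) gives the in-sample bound, and (3) gives the out-of-sample bound.

For (d), the reweighted prior still satisfies (19), and under it $\exp(\|B\|_2^2/2)$ has finite mean. By (6) and Jensen's inequality, $\int\|B\|_2^2d\Pi\le2\Gamma+C$, whose expectation is $O(\ln n)$. Apply (7) and (9). Finally, the least squares estimate has $u\le2\chi$ and lies within $\|\cdot\|_2$-distance $2$ of $B^0$. Lemma 6 bounds its risk by $C/n$. □

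**Proof of Theorem 4.**

*a) Upper bounds.* Consider the event that $\phi_r\le c\epsilon^{2/D}$ for $r>R_0$ and $\phi_r\ge1/(2R)$ for $r\le R_0$. Its Dirichlet probability is at least $c\epsilon^{2\alpha(R-R_0)/D}$. Hence, with probability at least of this order, $\sigma_r\le\epsilon$ for $r>R_0$ and $\sigma_r\in[1,2]$ for $r\le R_0$.

Given such scales, require the $d$ entries with $r\le R_0$ to lie within $\epsilon$ of $\sigma_r^{-1/D}$ times the true entries. Require all other entries to lie in $[-1,1]$. This shows that

$$\pi(\|B-B^0\|_2\le C\epsilon)\ge c\,\epsilon^{a_\lambda\gamma_+},\qquad B^0\in\Theta_M.$$

The in-sample bound follows from (7).

For $2<b<a_\lambda$, the prior mean of $\|B\|_2^b$ is finite. By Hölder's inequality and (6),

$$\mathrm E\int\|B\|_2^2\,d\Pi\le C_b\,\mathrm Ee^{2\Gamma/b}\le C_b\,n^{a_\lambda\gamma_+/b}\,\mathrm Ee^{(\chi+C)^2/b}.$$

The last expectation is bounded because $b>2$. Taking $b$ close to $a_\lambda$ and applying (9) proves the upper bound on $\mathcal O_n(\Theta_M)$.

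*b) Bounding $\Lambda_1$.* For the lower bound, take

$$T=b_0\sum_{r=1}^{R_0}e_r^{\circ D}\in\Theta_M,\qquad b_0=\min\{(M/2)^D,R_0^{-1/2}\},\qquad\eta=b_0/2.$$

Let $\mathcal V$ be the set of cells with at most one index exceeding $R_0$, and let $G=U_{(p_1,\dots,p_D)}$.

The mode-$j$ unfolding of the core of $B$ is $\Xi_jQ_j$. Here $\Xi_j$ is the $R_0\times R$ matrix with columns $\bar\xi_j^{(r)}$, and row $r$ of $Q_j$ is $\sigma_r$ times the vectorized outer product of the $\bar\xi_l^{(r)}$, $l\ne j$. Let $\psi$ be the minimum over $j$ of the $R_0$th singular value of $\Xi_jQ_j$. Every unfolding of $T$ has $R_0$ singular values equal to $b_0$. Hence $\psi\ge sb_0/2>b_0/4$ on $\mathcal B$. Also, $Q_j$ has $R_0$ singular values of at least $\psi/\|\Xi_j\|_2$.

For $i>R_0$, the slice of $Z$ with $i_j=i$ is $x^\top Q_j$, where $x=(\xi_{ji}^{(r)})_{r\le R}$. These slices are disjoint, and $T$ vanishes on them. They are independent given $\sigma$ and the $\bar\xi_l^{(r)}$. The density of $x$ is at most $Ce^{-\|x\|_2}$. Integrating in the basis of left singular vectors of $Q_j$ gives the conditional bound

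$$\mathrm E\,e^{-n\|x^\top Q_j\|_2^2/(32m)}\le C(\epsilon\|\Xi_j\|_2/\psi)^{R_0}.$$

With $d'=R_0\sum_j(p_j-R_0)=d-DR_0^2\ge1$, we obtain

$$\Lambda_1\le C\epsilon^{d'}\,\mathrm E\Big[\psi^{1-d'}\mathbf 1\{\psi>b_0/4\}\prod_j\|\Xi_j\|_2^{R_0(p_j-R_0)}\Big]\le C\epsilon^{d'}.$$

*c) Bounding $\Lambda_0$.* Let $t\ge1$, and impose the following conditions.

1. The scales satisfy $\sigma_1\in[t,2t]$ and $\sigma_r\in[1/2,1]$ for $r\ge2$.
2. All entries except $x=\xi_{1p_1}^{(1)}$ lie in $[-1,1]$, and $\xi_{jp_j}^{(1)}\ge1/2$ for $j\ge2$.
3. For every $r$, the entries of $\bar\xi_1^{(r)}$ and $\bar\xi_2^{(r)}$ are at most $c_3\epsilon/\sigma_r$ in absolute value.

By (18), these hold with probability at least $ct^{-a_\lambda-2R_0}\epsilon^{2RR_0}$.

Under these conditions, $Y=Ax+A'$ with $2^{1-D}t\le A\le2t$ and $|A'|\le R$. Thus $|s|\le\epsilon/2$ for all $x$ in an interval of length at least $\epsilon/2$ contained in $[-C,C]$. Every cell of $\mathcal V$ has its first or second index at most $R_0$. For such $x$ and small $c_3$, we therefore also have $\|Z\|_2\le\epsilon/2$. Hence

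$$\Lambda_0\ge c\,t^{-a_\lambda-2R_0}\epsilon^{2RR_0+1}.$$

*d) Conclusion.* Steps b) and c) give $\Lambda_1/\Lambda_0\le C(t\epsilon^{\gamma_-})^{a_\lambda+2R_0}$. Take $t=\theta n^{\gamma_-/2}$ with a small constant $\theta$, so that this ratio is at most $c_0$. For large $n$, we have $t\ge1$ and $n\eta^2\ge C_0$, and step a) gives $\hat{\mathcal I}_n(\Theta_M)\le c_1\eta^2$. Lemma 7 yields $\hat{\mathcal O}_n(\Theta_M)\ge ct^2/n\ge cn^{-1+\gamma_-}$. □

## References

[1] B. Alexeev, M.A. Forbes, J. Tsimerman, Tensor rank: Some lower and upper bounds, Proceedings of the 26th IEEE Conference on Computational Complexity (2011) 283–291.

[2] S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, 2006.

[3] V. de Silva, L.-H. Lim, Tensor rank and the ill-posedness of the best low-rank approximation problem, SIAM J. Matrix Anal. Appl. 30 (2008) 1084–1127.

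[4] M. Gharahi, V. Lysikov, Persistent tensors and multiqudit entanglement transformation, Quantum 8 (2024) 1238.

[5] R. Guhaniyogi, Convergence rate of Bayesian supervised tensor modeling with multiway shrinkage priors, J. Multivariate Anal. 160 (2017) 157–168.

[6] R. Guhaniyogi, S. Qamar, D.B. Dunson, Bayesian tensor regression, J. Machine Learning Res. 18 (79) (2017) 1–31.

[7] L. Györfi, M. Kohler, A. Krzyżak, H. Walk, A Distribution-Free Theory of Nonparametric Regression, Springer, 2002.

[8] W. Hackbusch, Minimal divergence for border rank-2 tensor approximation, Linear Multilinear Algebra 70 (2022).

[9] O. Shamir, The sample complexity of learning linear predictors with the squared loss, J. Machine Learning Res. 16 (2015) 3475–3486.

[10] C.M. Stein, Estimation of the mean of a multivariate normal distribution, Ann. Statist. 9 (1981) 1135–1151.

[11] T. Suzuki, Convergence rate of Bayesian tensor estimator and its minimax optimality, Proceedings of the 32nd International Conference on Machine Learning (2015) 1273–1282; see also arXiv:1408.3092.

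[12] J.A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012) 389–434.

[13] S. Watanabe, Algebraic Geometry and Statistical Learning Theory, Cambridge University Press, 2009.

[14] H. Zhou, L. Li, H. Zhu, Tensor regression with applications in neuroimaging data analysis, J. Amer. Statist. Assoc. 108 (2013) 540–552.

[15] Y. Zhou, R.K.W. Wong, K. He, CP degeneracy in tensor regression, arXiv:2010.13568 (2020).
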